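# Determinantal Limit Laws for Nash Equilibria of Discretized Continuous Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods for finding a *Nash equilibrium* (NE) of a continuous black-box game often replace each strategy set with a finite grid. This paper determines how many exact equilibria the finite game has, and how many strategies they mix, as the grid is refined. Consider a smooth zero-sum game with a nondegenerate pure NE and randomly sampled grids. We prove that the support size of the discretized equilibrium converges in law to one plus a sum of independent Bernoulli variables. A pure NE survives with limiting probability $1/\det(I+M)$, where $M$ is computed from the best-response Jacobian. This probability can be exponentially small in the dimension. The law follows from a determinant formula for general-sum games with any number of agents, which also covers finitely supported mixed NE. For quadratic games with a randomly located NE, the same law holds on every fine deterministic grid.

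## 1 INTRODUCTION

An NE is a strategy profile from which no agent gains by deviating alone. When utilities are unknown and costly to sample, *Bayesian optimization* (BO) can search for one with few samples. Some of these methods require finite strategy sets. Picheny et al. (2019) look for an exact pure NE on a grid. Tay et al. (2023) treat pure NE on continuous strategy sets, but their algorithm for mixed NE, UCB-MNE, works on a discretization. They also run the method of Picheny et al. on randomly sampled grids.

This raises a question about how their two settings are related: *if the continuous game has a pure NE, does a fine discretization have one, and if not, how many strategies must the agents mix?* The first part decides whether a grid search for an exact pure NE has anything to find. The second concerns computation: Tay et al. solve their finite games by support enumeration (Porter et al., 2008) and report that its running time is sensitive to the support size.

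To illustrate, let two agents choose $x_1,x_2\in[-1,1]^r$ with utilities
$$u_1=-u_2=-\tfrac12|x_1|^2+x_1\cdot x_2+\tfrac12|x_2|^2 .\tag{1}$$
The origin is the unique NE, and it is strict. Yet as random grids are refined, the probability that the finite game has a pure NE tends to $2^{-r}$. The number of strategies that each agent mixes converges in law to $1+\mathrm{Binomial}(r,1/2)$.

Our contributions are as follows:

- We find the limiting expected number of pure NE that a pure NE of a smooth general-sum game produces under random discretization. For zero-sum games we find the full limit law of the support size (Sec. 4).
- For quadratic games with a randomly located NE, we prove both results on arbitrary grids, with an error linear in the mesh (Sec. 4.1).
- For a finitely supported mixed NE, we find the limiting expected number of nearby equilibria of every support size (Sec. 5).

## 2 RELATED WORK

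Limits of equilibria of increasingly fine discretizations of a continuous game are equilibria of that game (see Dasgupta and Maskin, 1986). Dilmé (2026) proves a converse that allows vanishing payoff perturbations. These results use weak convergence, which does not control counts or support sizes. Upper bounds on support size are known for low-rank games (Lipton et al., 2003; Stein et al., 2008). Todd (2016) studies the multiplicity of Cournot equilibria on the integers. We know of no earlier limit law for discretized smooth games.

Counts and support sizes have been studied for games with random payoff tables (Dresher, 1970; Jonasson, 2004; McLennan, 2005; Roberts, 2006; Brandl, 2017; Zhou, 2026). That work relies on independence or symmetry of the payoffs. Here the utilities are fixed, and neighboring strategies have nearly equal payoffs.

Our proofs borrow several ideas. Counting equilibria one support at a time follows McLennan (2005). Integrating over points on an empty sphere is standard for Poisson–Delaunay mosaics (Edelsbrunner et al., 2017). For arbitrary grids, we parametrize equilibria in the manner of Kohlberg and Mertens (1986), which here produces the mixed complex of Edelsbrunner (1999). The closest geometric result is that of Edelsbrunner and Nikitenko (2020), who show that the cell types of one such complex occupy binomial proportions of space. Our setting couples several complexes through the game. Finally, our signed formula has the shape of the local term in the fixed point formula of Atiyah and Bott (1967), though we do not use their theorem.

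## 3 CONTINUOUS GAMES AND DISCRETIZATIONS

Agent $i\in\{1,\dots,n\}$ has a compact strategy set $\mathcal X_i\subset\mathbb R^{d_i}$ with nonempty interior. Its utility $u_i$ is continuous on $\mathcal X=\prod_i\mathcal X_i$ and $C^3$ in the interior. This includes all utilities in the RKHS of a squared exponential kernel. For a profile $\sigma=(\sigma_i)$ of independent mixed strategies, $u_i(\sigma)$ denotes expected utility.

A *discretization* restricts each agent's strategies, including deviations, to a finite set $\tilde{\mathcal X}_i\subset\mathcal X_i$. In a *random discretization*, $\tilde{\mathcal X}_i$ consists of $m_i$ draws from a density $q_i$ that is continuous and positive in the interior of $\mathcal X_i$. All draws are independent. We write $m\to\infty$ for $\min_i m_i\to\infty$; the rates may be unrelated.

Let $\sigma$ be an NE of a finite game. Consider tuples $\tau=(\tau_i)$ in which $\tau_i$ is a signed measure of total mass zero on $\operatorname{supp}\sigma_i$. On these tuples define the bilinear form
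$$\Gamma_\sigma(\tau,\tau')=\sum_i\sum_{i'\ne i}u_i(\tau_i,\tau'_{i'},\sigma_{-\{i,i'\}}).$$
This is the Jacobian of the indifference equations. The NE is *regular* if $\Gamma_\sigma$ is nonsingular and every unused strategy is strictly worse than the used ones. A regular NE is isolated, because nearby NE have the same support and solve the same equations (Harsanyi, 1973).

The *index* of a regular NE is $\operatorname{ind}(\sigma)=\operatorname{sign}\det(-\Gamma_\sigma)$ (cf. Shapley, 1974). We give all other NE index $0$. Empty determinants equal $1$, so a strict pure NE has index $1$.

## 4 PURE NASH EQUILIBRIA

Let $x^*$ be a pure NE in the interior of $\mathcal X$. Define
$$A_i=-\nabla^2_{ii}u_i(x^*),\qquad J_{ii}=0,\qquad J_{ii'}=A_i^{-1}\nabla^2_{ii'}u_i(x^*)\quad(i'\ne i).$$
We call $x^*$ *nondegenerate* if each $x_i^*$ is the unique best response to $x^*_{-i}$, each $A_i$ is positive definite, and $\det(I-J)\ne0$. The block matrix $J$ is then the Jacobian of the best-response map.

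A mixed profile is *$\eta$-close* if each $\sigma_i$ is supported in the open $\eta$-ball around $x_i^*$. For real $t_1,\dots,t_n$, let $T$ multiply agent $i$'s coordinates by $t_i$.

**Theorem 1.** *Let $x^*$ be nondegenerate and fix a sufficiently small $\eta>0$. For a random discretization, the following hold as $m\to\infty$.*

*(a) The expected number of $\eta$-close pure NE tends to $1/|\det(I-J)|$.*

*(b) Summing over all $\eta$-close NE,*
$$\mathbb E\sum_\sigma\operatorname{ind}(\sigma)\prod_i t_i^{|\operatorname{supp}\sigma_i|-1}\;\longrightarrow\;\frac{\det(I-TJ)}{|\det(I-J)|}.$$

*(c) If every $d_i=1$, the expected number of $\eta$-close NE in which exactly the agents in $S$ randomize tends to $|\det J_{SS}|/|\det(I-J)|$.*

The limits do not depend on the sampling densities or on the relative sizes of the grids. For intuition, note that near $x^*$ an agent approximately picks the grid point nearest to its continuous best response, in the metric $A_i$. Mixing requires several nearest points, which then lie on an empty sphere. Ties occur with nonvanishing probability because the other agents' mixing weights move the sphere's center.

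Now let $n=2$ and $u_2=-u_1$. With $B=\nabla^2_{12}u_1(x^*)$, define
$$M=-J_{12}J_{21}=A_1^{-1}BA_2^{-1}B^\top .$$
Its eigenvalues $\lambda_1,\dots,\lambda_{d_1}$ are nonnegative. Let $K_\infty$ be a sum of independent Bernoulli variables with means $\lambda_j/(1+\lambda_j)$, so that
$$\mathbb E\,t^{K_\infty}=\frac{\det(I+tM)}{\det(I+M)}.\tag{2}$$

**Theorem 2.** *Suppose a two-agent zero-sum game has a nondegenerate pure NE. With probability tending to $1$ as $m\to\infty$, its random discretization has a unique NE, whose two supports have the same size. This size converges in law to $1+K_\infty$. In particular,*
$$\mathbb P(\text{the discretization has a pure NE})\longrightarrow\frac1{\det(I+M)}.$$

No global convexity is assumed. In a zero-sum game, a regular NE is unique and has index $1$. The signed sum in Theorem 1 therefore becomes a probability generating function.

### 4.1 Arbitrary Grids

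One might blame this behavior on the irregular gaps in a random grid. The next result shows that it persists for any fine grid chosen without knowing where the NE lies.

Let $u_i(x)=\bar u_i(x-\theta)$, where the $\bar u_i$ are fixed quadratic forms with $A_i\succ0$ and $\det(I-J)\ne0$. Let the equilibrium location $\theta$ have a Lipschitz density $f$ with compact support in the interior of $\mathcal X$. A discretization has *mesh* at most $h$ if every point of each $\mathcal X_i$ is within distance $h$ of $\tilde{\mathcal X}_i$.

**Theorem 3.** *As $h\to0$, the following hold uniformly over all deterministic discretizations of mesh at most $h$.*

*(a) For sufficiently small fixed $\eta>0$, the expected number of pure NE that are $\eta$-close to $\theta$ is $1/|\det(I-J)|+O(h)$.*

*(b) Suppose the game is two-agent zero-sum. For almost every $\theta$, both agents have the same minimum equilibrium support size $1+K$. The total variation distance between the laws of $K$ and $K_\infty$ is $O(h)$.*

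The minimum is needed because special grids, such as square lattices, can admit several equilibrium strategies with the same mean. The proof writes $\mathbb E\,t^K$, up to an error $O(h)$, as the integral of a Jacobian determinant. Integration by parts then removes the dependence on the grid.

## 5 MIXED NASH EQUILIBRIA

We now start from a finitely supported NE of the continuous game,
$$\sigma_i^*=\sum_{\alpha\in R_i}\pi^*_\alpha\delta_{x^*_\alpha}.$$
The index sets $R_i$ are disjoint, the weights are positive, and each agent's atoms are distinct and interior. Write $d_\alpha=d_i$ for $\alpha\in R_i$.

Let $\xi_i=(x_\alpha,\pi_\alpha)_{\alpha\in R_i}$ collect agent $i$'s positions and weights, and let $U_i(\xi)$ be its expected utility. The weights vary in the directions $W_i=\{w\in\mathbb R^{R_i}:\sum_\alpha w_\alpha=0\}$. Put $W=\bigoplus_iW_i$. At the equilibrium define
$$H=-\big[\nabla^2_{\xi_i\xi_{i'}}U_i\big]_{i,i'}=D-C,$$
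where $D$ consists of the blocks with $i=i'$. We call $\sigma^*$ *nondegenerate* if:

1. agent $i$'s pure best responses to $\sigma^*_{-i}$ are exactly its atoms;
2. $A_\alpha=-\nabla^2_{ii}u_i(x^*_\alpha,\sigma^*_{-i})$ is positive definite for each $\alpha\in R_i$;
3. $\det H\ne0$.

Wang and Chizat (2022) use related assumptions for zero-sum games.

Since the utility's own gradient vanishes at each atom, $D$ equals $\pi^*_\alpha A_\alpha$ on the position $x_\alpha$ and vanishes on $W$. We use affine *normalized coordinates* near each atom, in which $x^*_\alpha=0$ and $\pi^*_\alpha A_\alpha=I$. Then $D$ is the orthogonal projection onto the position variables.

For subspaces $V_\alpha\subset\mathbb R^{d_\alpha}$, let $C_V$ be the matrix of the bilinear form $C$ in an orthonormal basis of $(\bigoplus_\alpha V_\alpha)\oplus W$.

A profile is *$\eta$-close* if it is supported in the open $\eta$-balls around the atoms and the mass of ball $\alpha$ differs from $\pi^*_\alpha$ by less than $\eta$. It has *type* $k=(k_\alpha)$ if it uses $k_\alpha+1$ points in ball $\alpha$. Let $N_k$ count the $\eta$-close NE of type $k$ in a random discretization.

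**Theorem 4.** *Let $\sigma^*$ be nondegenerate and fix a sufficiently small $\eta>0$. In normalized coordinates, as $m\to\infty$,*
$$\mathbb E N_k\longrightarrow\frac{\mathbb E|\det C_V|}{|\det H|}\prod_\alpha\binom{d_\alpha}{k_\alpha}.\tag{3}$$
*Here the $V_\alpha$ are independent uniformly random subspaces of dimensions $k_\alpha$, and the limit is $0$ if some $k_\alpha>d_\alpha$. These limits may be summed over any set of types. The expected number of nonregular $\eta$-close NE tends to $0$. Moreover, summing over all $\eta$-close NE,*
$$\mathbb E\sum_\sigma\operatorname{ind}(\sigma)\prod_i t_i^{|\operatorname{supp}\sigma_i|-1}\longrightarrow\frac{\det(D-TC)}{|\det(D-C)|}.\tag{4}$$

Normalization multiplies both determinants in (4) by the same positive number, so (4) also holds in the original coordinates.

**Corollary 1.** *Suppose a two-agent zero-sum game has a nondegenerate finitely supported NE. With probability tending to $1$, its random discretization has a unique NE, with both supports of the same size $1+K$. The variable $K$ converges in law to a sum of independent Bernoulli variables. Their generating function is the right side of (4) at $(t_1,t_2)=(t,1)$.*

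The proof of Theorem 4 must handle grids with very different meshes and rule out rare equilibria with very large supports. It does so with one change of variables whose estimates are uniform in the support size.

## 6 EXAMPLES AND DISCUSSION

**Zero-sum games.** Replace $x_1\cdot x_2$ in (1) by $c\,x_1\cdot x_2$. Then $M=c^2I$, so $K_\infty\sim\mathrm{Binomial}(r,c^2/(1+c^2))$. A pure NE survives with limiting probability $(1+c^2)^{-r}$.

**Common utilities.** Let $u_1=u_2=-\frac12|x_1|^2+c\,x_1\cdot x_2-\frac12|x_2|^2$ with $|c|<1$. The unique NE now splits into $(1-c^2)^{-r}$ nearby pure NE in limiting expectation.

**Cournot competition.** Let $u_i=x_i(1-\sum_{i'}x_{i'})$ on $[0,1]^n$, so that $J=-\frac12(\mathbf 1\mathbf 1^\top-I)$. By Theorem 1(c), the limiting expected number of nearby NE in which exactly $s$ firms randomize is
$$\binom ns\frac{|s-1|\,2^{n-s}}{n+1}.$$
With ten firms, the unique continuous NE produces about $93$ pure NE.

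**Consequences for BO.** Tay et al. measure pure Nash regret against $\epsilon_*$, the least $\epsilon$ for which a pure $\epsilon$-NE exists. In Theorem 2 the continuous game has $\epsilon_*=0$. Its discretization has $\epsilon_*>0$ with limiting probability $1-1/\det(I+M)$, although this $\epsilon_*$ tends to zero in probability. A method that searches a grid for an exact pure NE can therefore lack a target even on very fine grids.

In the same setting, the support that an exact solver must find has a limit law with mean $1+\operatorname{tr}(M(I+M)^{-1})$. This mean depends on the strength of the interaction and not on the grid size.

## 7 CONCLUSION

The second derivatives of a game at a nondegenerate NE determine the limiting expected counts of nearby discretized equilibria. In zero-sum games they determine the entire limit law of the support size. Our random-grid results give no convergence rate, and the arbitrary-grid result is proved only for quadratic utilities. Equilibria with atoms on the boundary also remain to be treated.

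## References

Atiyah, M. F. and Bott, R. (1967). A Lefschetz fixed point formula for elliptic complexes: I. *Annals of Mathematics*, 86:374–407.

Ball, J. M. (1977). Convexity conditions and existence theorems in nonlinear elasticity. *Arch. Rational Mech. Anal.*, 63:337–403.

Brandl, F. (2017). The distribution of optimal strategies in symmetric zero-sum games. *Games and Economic Behavior*, 104:674–680.

Dasgupta, P. and Maskin, E. (1986). The existence of equilibrium in discontinuous economic games, I: Theory. *Review of Economic Studies*, 53:1–26.

Dilmé, F. (2026). Nash equilibria as limits of equilibria of nearby finite games. ECONtribute Discussion Paper 400.

Dresher, M. (1970). Probability of a pure equilibrium point in $n$-person games. *J. Combinatorial Theory*, 8:134–145.

Edelsbrunner, H. (1999). Deformable smooth surface design. *Discrete Comput. Geom.*, 21:87–115.

Edelsbrunner, H. and Nikitenko, A. (2020). Average and expected distortion of Voronoi paths and scapes. arXiv:2012.03350.

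Edelsbrunner, H., Nikitenko, A., and Reitzner, M. (2017). Expected sizes of Poisson–Delaunay mosaics and their discrete Morse functions. *Adv. Appl. Probab.*, 49:745–767.

Evans, L. C. and Gariepy, R. F. (2015). *Measure Theory and Fine Properties of Functions*. CRC Press, revised edition.

Harsanyi, J. C. (1973). Oddness of the number of equilibrium points: A new proof. *Int. J. Game Theory*, 2:235–250.

Jonasson, J. (2004). On the optimal strategy in a random game. *Electron. Commun. Probab.*, 9:132–139.

Kohlberg, E. and Mertens, J.-F. (1986). On the strategic stability of equilibria. *Econometrica*, 54:1003–1037.

Lipton, R. J., Markakis, E., and Mehta, A. (2003). Playing large games using simple strategies. In *Proc. EC*, pages 36–41.

McLennan, A. (2005). The expected number of Nash equilibria of a normal form game. *Econometrica*, 73:141–174.

Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93:273–299.

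Picheny, V., Binois, M., and Habbal, A. (2019). A Bayesian optimization approach to find Nash equilibria. *J. Global Optimization*, 73:171–192.

Porter, R., Nudelman, E., and Shoham, Y. (2008). Simple search methods for finding a Nash equilibrium. *Games and Economic Behavior*, 63:642–662.

Roberts, D. P. (2006). Nash equilibria of Cauchy-random zero-sum and coordination matrix games. *Int. J. Game Theory*, 34:167–184.

Shapley, L. S. (1974). A note on the Lemke–Howson algorithm. *Mathematical Programming Study*, 1:175–189.

Stein, N. D., Ozdaglar, A., and Parrilo, P. A. (2008). Separable and low-rank continuous games. *Int. J. Game Theory*, 37:475–504.

Tay, S. S., Nguyen, Q. P., Foo, C. S., and Low, B. K. H. (2023). No-regret sample-efficient Bayesian optimization for finding Nash equilibria with unknown utilities. In *Proc. AISTATS*.

Todd, M. J. (2016). Computation, multiplicity, and comparative statics of Cournot equilibria in integers. *Math. Oper. Res.*, 41:1125–1134.

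Wang, G. and Chizat, L. (2022). An exponentially converging particle method for the mixed Nash equilibrium of continuous games. arXiv:2211.01280.

Zhou, H. (2026). Equilibrium fluctuations and exact ties in random matrix games. arXiv:2611.38719.

# Supplementary Materials

## A PROOFS

We use the area formula (Evans and Gariepy, 2015). For a locally Lipschitz map $\Psi$ between spaces of equal dimension and a measurable $g\ge0$, it states that
$$\int g\,|\det D\Psi|=\int\sum_{w\in\Psi^{-1}(a)}g(w)\,da .$$
It extends to signed $g$ when the integral for $|g|$ is finite.

Sections A.1–A.3 use normalized coordinates. Constants, written $L$ or $O(1)$, do not depend on $k$ or $m$. In A.1 and A.2, $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly in $k$ and over $\eta$-close profiles. It therefore also tends to zero when the support points and ball masses approach those of $\sigma^*$.

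### A.1 Coordinates for the indifference equations

Fix a type $k$ and put $|k|=\sum_\alpha k_\alpha$. A *configuration* $(a,\pi,p)$ describes an $\eta$-close profile
$$\sigma_i=\sum_{\alpha\in R_i}\pi_\alpha\sum_{j=0}^{k_\alpha}p_{\alpha j}\delta_{a_{\alpha j}} .$$
Each $p_\alpha$ lies in the open simplex, with coordinates $(p_{\alpha j})_{j\ge1}$. The points $a_{\alpha j}$ may coincide, so $(a,\pi)$ ranges over an open convex set.

For $\alpha\in R_i$, let $\varphi_\alpha(y)=u_i(y,\sigma_{-i})$ for $y$ near atom $\alpha$. Fix small closed interior balls $\mathcal B_\alpha$ around the atoms, disjoint for each agent. Choose them so that, for all sufficiently small $\eta$,
$$\tfrac12I\preceq-\pi^*_\alpha\nabla^2\varphi_\alpha\preceq2I\quad\text{on }\mathcal B_\alpha .$$
Then $\varphi_\alpha$ has a unique maximizer $b_\alpha=o(1)$ in $\mathcal B_\alpha$. As in the proof of the Morse lemma, define
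$$Q_\alpha(y)=-2\pi^*_\alpha\int_0^1(1-s)\nabla^2\varphi_\alpha\big(b_\alpha+s(y-b_\alpha)\big)\,ds,\qquad \Phi_\alpha(y)=Q_\alpha(y)^{1/2}(y-b_\alpha).$$
We have $\frac12I\preceq Q_\alpha\preceq2I$, and $Q_\alpha(y)=I+o(1)$ when $y=o(1)$. Taylor's formula gives
$$\varphi_\alpha(y)=\varphi_\alpha(b_\alpha)-\frac{|\Phi_\alpha(y)|^2}{2\pi^*_\alpha}.\tag{5}$$

Set $v_{\alpha j}=\Phi_\alpha(a_{\alpha j})$. Let $e$ be the orthogonal projection of $(-\varphi_\alpha(a_{\alpha0}))_\alpha$ onto $W$. Every agent is indifferent among its support points if and only if
$$e=0\quad\text{and}\quad|v_{\alpha j}|\text{ is independent of }j\text{ for each }\alpha.\tag{6}$$

Dots denote derivatives along a curve of configurations. Let $\xi=((\sum_jp_{\alpha j}a_{\alpha j})_\alpha,\pi)$, and put
$$\|(\dot a,\dot\pi)\|=\max_{\alpha,j}|\dot a_{\alpha j}|+|\dot\pi|,\qquad \ell=\|(\dot a,\dot\pi)\|+\sum_\alpha\sum_{j\ge1}|\dot p_{\alpha j}|\,|a_{\alpha j}-a_{\alpha0}|.$$
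We use the same norm for $(\dot v,\dot e)$.

**Lemma 1.** *Along any $C^1$ curve of configurations,*
$$\dot v_{\alpha j}=\dot a_{\alpha j}-(C\dot\xi)_\alpha+o(1)\ell,\qquad \dot e=-(C\dot\xi)_W+o(1)\ell.\tag{7}$$
*Let $\Lambda_p:(\dot a,\dot\pi)\mapsto(\dot v,\dot e)$ be the linear map obtained by setting $\dot p=0$ and dropping the errors. Then $\det\Lambda_p=\det H$ and $\|\Lambda_p^{-1}\|=O(1)$. For small $\eta$ and every $k$, the map $F:(a,\pi,p)\mapsto(v,e,p)$ is a $C^1$ diffeomorphism onto an open set.*

**Proof.** Since the utilities are $C^3$, the map $F$ is $C^1$. For a $C^1$ function $g$, the derivative of $\int g\,d\sigma_i$ is
$$\sum_{\alpha\in R_i}\Big[\dot\pi_\alpha\sum_jp_{\alpha j}g(a_{\alpha j})+\pi_\alpha\sum_jp_{\alpha j}\nabla g(a_{\alpha j})\cdot\dot a_{\alpha j}+\pi_\alpha\sum_{j\ge1}\dot p_{\alpha j}\big(g(a_{\alpha j})-g(a_{\alpha0})\big)\Big].$$
This equals
$$\sum_{\alpha\in R_i}\big[\dot\pi_\alpha g(x^*_\alpha)+\pi^*_\alpha\nabla g(x^*_\alpha)\cdot\dot\xi_\alpha\big]+o(1)\ell.\tag{8}$$
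The error depends only on a bound for $\nabla g$ and its modulus of continuity.

Apply (8) to each opponent in turn, using the utility and its first two derivatives in the agent's own strategy. At a fixed $y=o(1)$, the velocity of $\pi^*_\alpha\nabla\varphi_\alpha(y)$ is $(C\dot\xi)_\alpha+o(1)\ell$. The velocity of $\nabla^2\varphi_\alpha(y)$ is $O(\ell)$.

Differentiating $\nabla\varphi_\alpha(b_\alpha)=0$ now gives $\dot b_\alpha=(C\dot\xi)_\alpha+o(1)\ell$. The matrix $Q_\alpha(a_{\alpha j})^{1/2}$ equals $I+o(1)$ and has velocity $O(\ell)$, while $a_{\alpha j}-b_\alpha=o(1)$. This proves the first equation of (7). The second follows from (8) and $\nabla\varphi_\alpha(a_{\alpha0})=o(1)$.

For $\Lambda_p$, averaging the first equation over $j$ gives
$$\Big(\big(\textstyle\sum_jp_{\alpha j}\dot v_{\alpha j}\big)_\alpha,\ \dot e\Big)=(D-C)\dot\xi=H\dot\xi .$$
We can thus recover $\dot\xi$ using $H^{-1}$, and then $\dot a_{\alpha j}=\dot v_{\alpha j}+(C\dot\xi)_\alpha$. This bounds $\Lambda_p^{-1}$. On the subspace $\dot\xi=0$, the map $\Lambda_p$ is the identity, and on the quotient it acts as $H$. Hence $\det\Lambda_p=\det H$.

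For small $\eta$, the matrix $\Lambda_p^{-1}\,\partial(v,e)/\partial(a,\pi)$ is within $1/2$ of the identity in operator norm throughout a convex domain. So $F$ is injective and has invertible derivative. ∎

### A.2 The Jacobian

By (6), we can parametrize indifferent configurations by
$$e=0,\qquad v_{\alpha j}=\rho_\alpha\omega_{\alpha j},\qquad \rho_\alpha>0,\quad\omega_{\alpha j}\in S^{d_\alpha-1}.$$
Let $\Omega$ be the open set of $(p,\rho,\omega)$ for which $(v,0,p)$ lies in the image of $F$. Let $\Psi:\Omega\to\{a\}$ return the support points. Both spaces have dimension $\sum_\alpha d_\alpha(k_\alpha+1)$. We give $S^0$ counting measure.

Solutions with some $\rho_\alpha=0$ have fewer parameters. They occur only for a null set of $a$, and we discard them.

Define $\Delta$ and a linear map $E$ by
$$|\det D\Psi|=\Delta\prod_\alpha\rho_\alpha^{d_\alpha(k_\alpha+1)-1},\qquad E(p',\dot\pi)=\Big(\big(\textstyle\sum_{j\ge1}p'_{\alpha j}(\omega_{\alpha j}-\omega_{\alpha0})\big)_\alpha,\ \dot\pi\Big).$$

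**Lemma 2.** *On $\Omega$, we have $\Delta\le L^{|k|+1}|k|^{|k|/2}$, with $0^0=1$. Fix $k,p,\omega$ and let all $\rho_\alpha\to0$ at arbitrary rates. Then eventually $(p,\rho,\omega)\in\Omega$, and*
$$(a,\pi)\to(0,\pi^*),\qquad \Delta\to\frac{|\det(E^\top CE)|}{|\det H|}.$$
*If $\det(E^\top CE)\ne0$, then $\Gamma_\sigma\to E^\top CE$ in a suitable basis.*

**Proof.** Rescale velocities by writing $\dot p_\alpha=p'_\alpha/\rho_\alpha$, $\dot\omega_{\alpha j}=\omega'_{\alpha j}/\rho_\alpha$, and $\dot\rho=\rho'$. Then $\Delta$ is the absolute determinant of the map $(p',\rho',\omega')\mapsto\dot a$. We have $\dot v_{\alpha j}=\rho'_\alpha\omega_{\alpha j}+\omega'_{\alpha j}$ and $\dot e=0$. The definition of $\Phi_\alpha$ also gives
$$(a_{\alpha j}-a_{\alpha0})/\rho_\alpha=\omega_{\alpha j}-\omega_{\alpha0}+o(1).\tag{9}$$

*Upper bound.* By (7) and (9),
$$\Lambda_p(\dot a,\dot\pi)=(\dot v,0)+O(\|p'\|_1)+o(1)\|(\dot a,\dot\pi)\|.$$
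Lemma 1 therefore yields
$$\|(\dot a,\dot\pi)\|\le L\big(\|\rho'\|_\infty+\|\omega'\|_\infty+\|p'\|_1\big).$$
In each row of our matrix, the $(\rho',\omega')$ entries have bounded $\ell_1$ norm, and each $p'$ entry is bounded. Dividing the $|k|$ columns for $p'$ by $\sqrt{|k|}$ gives every row bounded Euclidean norm. There are $O(|k|+1)$ rows, so Hadamard's inequality proves the bound.

*Limit.* Since $F(0,\pi^*,p)=(0,0,p)$, Lemma 1 gives eventual membership in $\Omega$ and convergence of $(a,\pi)$. The errors in (7) and (9) then vanish. The limiting equations are
$$\dot v_{\alpha j}=\dot a_{\alpha j}-(C\dot\xi)_\alpha,\qquad\dot e=-(C\dot\xi)_W,\qquad \dot\xi=\Big(\big(\textstyle\sum_jp_{\alpha j}\dot a_{\alpha j}\big)_\alpha,0\Big)+E(p',\dot\pi).$$
They define a block triangular map $\mathcal L:(\dot a,\dot\pi,p')\mapsto(\dot v,\dot e,p')$ with determinant $\det\Lambda_p=\det H$.

Decompose an arbitrary $\dot v$ as
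$$\dot v_{\alpha j}=(\rho'_\alpha+\nu_{\alpha j})\omega_{\alpha j}+\omega'_{\alpha j},\qquad\nu_{\alpha0}=0,\quad\omega'_{\alpha j}\perp\omega_{\alpha j}.$$
This change of variables preserves volume. The limit of our matrix is the block of $\mathcal L^{-1}$ that takes $(p',\rho',\omega')$ to $\dot a$.

The complementary block of $\mathcal L$ takes $(p',\dot\pi)$ to $(\nu,\dot e)$ at $\dot a=0$. There
$$\nu_{\alpha j}=-(\omega_{\alpha j}-\omega_{\alpha0})\cdot(C\dot\xi)_\alpha,\qquad \dot e=-(C\dot\xi)_W,$$
so this block is $-E^\top CE$. Jacobi's identity for complementary minors gives the limit of $\Delta$.

*The form $\Gamma_\sigma$.* If $\det(E^\top CE)\ne0$, the points in each ball are eventually distinct by (9). Use the basis
$$\pi_\alpha(\delta_{a_{\alpha j}}-\delta_{a_{\alpha0}})/\rho_\alpha\quad(j\ge1),\qquad \sum_{\alpha\in R_i} w_\alpha\delta_{a_{\alpha0}},$$
where $w$ runs through an orthonormal basis of each $W_i$. By (9), integration against these measures converges to differentiation in $\xi$ along the columns of $E$. The mixed second derivatives of the utilities are continuous, so $\Gamma_\sigma\to E^\top CE$. ∎

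### A.3 Proofs of Theorems 4 and 1

**Step 1: An exact integral.** Put $s_i=\sum_{\alpha\in R_i}(k_\alpha+1)$. We may assume $s_i\le m_i$, since otherwise $N_k=0$. Write $(m)_s=m(m-1)\cdots(m-s+1)$. Let $g$ be one of three weights on equilibria: the constant $1$, the index, or the indicator of nonregularity.

Condition on the sampled points that form an indifferent configuration. Let $w$ be the expectation, over the remaining samples, of $g(\sigma)\mathbf 1\{\sigma\text{ is an NE}\}$. Set $w=0$ if two support points coincide.

Let $r_i$ be the probability that one draw from $q_i$ is a profitable deviation. The profile is an NE exactly when no remaining sample is such a deviation. Hence
$$|w|\le\prod_i(1-r_i)^{m_i-s_i}.\tag{10}$$

There are $\prod_i(m_i)_{s_i}$ assignments of samples to the labels $(\alpha,j)$, and each equilibrium has $\prod_\alpha(k_\alpha+1)!$ labelings. Let $q_\alpha$ be the sampling density in the coordinates of atom $\alpha$, and let $\kappa_\alpha$ be the volume of the unit ball in $\mathbb R^{d_\alpha}$. Apply the area formula to $\Psi$ and substitute
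$$z_\alpha=m_iq_\alpha(0)\kappa_\alpha\rho_\alpha^{d_\alpha}\qquad(\alpha\in R_i).$$
This gives
$$\mathbb E\sum_{\sigma\text{ of type }k}g(\sigma)=\prod_i\frac{(m_i)_{s_i}}{m_i^{s_i}}\int w\,\Delta\prod_{\alpha,j}\frac{q_\alpha(a_{\alpha j})}{q_\alpha(0)}\prod_\alpha\frac{z_\alpha^{k_\alpha}}{(k_\alpha+1)!\,d_\alpha\kappa_\alpha^{k_\alpha+1}}\;dp\,dz\,d\omega.\tag{11}$$
The integrand is taken to be zero outside $\Omega$.

**Step 2: A summable bound.** By (5), every point at distance less than $\rho_\alpha/\sqrt2$ from $b_\alpha$ is a profitable deviation. For small $\eta$ these points lie in $\mathcal B_\alpha$. Thus
$$r_i\ge \frac{c}{m_i}\sum_{\alpha\in R_i}z_\alpha$$
for a constant $c>0$. Over the region where the right side is at most $1$, Dirichlet's integral gives
$$\frac{(m_i)_{s_i}}{m_i^{s_i}}\int\Big(1-\frac c{m_i}\sum_{\alpha\in R_i}z_\alpha\Big)^{m_i-s_i}\prod_{\alpha\in R_i}z_\alpha^{k_\alpha}\,dz=c^{-s_i}\prod_{\alpha\in R_i}k_\alpha!.$$

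The simplex for $p_\alpha$ has volume $1/k_\alpha!$, each sphere has area $d_\alpha\kappa_\alpha$, and the density ratios in (11) are bounded. Combining these facts with (10) and Lemma 2, and enlarging $L$ as needed,
$$\mathbb EN_k\le\frac{L^{|k|+1}|k|^{|k|/2}}{\prod_\alpha(k_\alpha+1)!}.\tag{12}$$
If there are $R$ atoms in total, then $\prod_\alpha k_\alpha!\ge|k|!/R^{|k|}$. By Stirling's formula, (12) is summable over $k$, even after multiplication by any fixed exponential in $|k|$. We may therefore take limits one type at a time.

**Step 3: The limit for one type.** Fix $k,p,z,\omega$ and let $m\to\infty$. Then $\rho\to0$, so the configuration converges to $\sigma^*$ by Lemma 2.

By condition 1 of nondegeneracy and compactness, strategies outside the balls $\mathcal B_\alpha$ are eventually strictly worse than the support points. Inside $\mathcal B_\alpha$, the profitable deviations form the set $\{|\Phi_\alpha|<\rho_\alpha\}$. Its probability is asymptotic to $q_\alpha(0)\kappa_\alpha\rho_\alpha^{d_\alpha}$, because $Q_\alpha\to I$ there. Ties have probability zero by strict concavity. Hence $m_ir_i\to\sum_{\alpha\in R_i}z_\alpha$.

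Lemma 2 now shows that $w\Delta$ tends to $e^{-\sum_\alpha z_\alpha}/|\det H|$ times
$$|\det(E^\top CE)|,\qquad\det(-E^\top CE),\qquad\text{or}\qquad0\tag{13}$$
for the three respective weights. This includes the case $\det(E^\top CE)=0$, where $\Delta\to0$.

Once $m_i\ge2s_i$ for all $i$, the bound (10) is at most $e^{-c\sum_\alpha z_\alpha/2}$. Dominated convergence therefore applies to (11). The $z$ integral contributes $\prod_\alpha k_\alpha!$, which cancels the $p$ integral. The limit of (11) is thus
$$\frac1{|\det H|}\prod_\alpha\frac{d_\alpha^{k_\alpha}}{(k_\alpha+1)!}\tag{14}$$
times the mean of (13) over independent uniform unit vectors $\omega_{\alpha j}$.

**Step 4: Averaging over directions.** Let $V_\alpha$ be the span of the vectors $\omega_{\alpha j}-\omega_{\alpha0}$ for $j\ge1$, and let $G_\alpha$ be their Gram determinant. Then
$$\det(-E^\top CE)=\det(-C_V)\prod_\alpha G_\alpha .$$
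Dropping the subscript $\alpha$,
$$G=\Big|\sum_{j=0}^k(-1)^j\bigwedge_{j'\ne j}\omega_{j'}\Big|^2 .$$
Each cross term is odd in one of the vectors and has mean zero. By successive orthogonal projection, each diagonal term has mean $(d)_k/d^k$. So $\mathbb EG=(k+1)(d)_k/d^k$, and
$$\frac{d^k}{(k+1)!}\,\mathbb EG=\binom dk.$$
For $k\le d$, the law of $V$ weighted by $G$ is rotation invariant, hence uniform.

Together with (14), this proves (3). It also proves the index-weighted version of (3), with $\det(-C_V)$ in place of $|\det C_V|$. The third weight gives the assertion about nonregular NE.

**Step 5: Summing over types.** Choose independent uniformly random orthonormal bases of the spaces $\mathbb R^{d_\alpha}$. In these bases, $D$ is still the identity on positions and zero on $W$. Therefore $\det(D-TC)$ is the sum of those principal minors of $-TC$ that contain all the coordinates of $W$.

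There are $\prod_\alpha\binom{d_\alpha}{k_\alpha}$ such minors that use $k_\alpha$ position coordinates at each atom $\alpha$. Each has $s_i-1$ rows belonging to agent $i$. Taking expectations,
$$\det(D-TC)=\sum_k\prod_it_i^{s_i-1}\prod_\alpha\binom{d_\alpha}{k_\alpha}\,\mathbb E\det(-C_V).$$
With Steps 2 and 4, this proves (4) and completes Theorem 4.

For a pure NE, $W=0$ and $D=I$. The matrix $C$ is conjugate to $J$ by a block diagonal matrix. Theorem 1(a) is (3) with $k=0$, and part (b) is (4). Part (c) follows by summing (3), since only types with all $k_i\in\{0,1\}$ contribute. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

In a two-agent zero-sum game, $\Gamma_\sigma$ is skew-symmetric with zero diagonal blocks. If it is nonsingular, its determinant is positive and the two supports have equal size. The set of NE is convex, so a regular NE, being isolated, is the only NE.

Let $\mathcal E$ be the event that a regular $\eta$-close NE exists. On $\mathcal E$, denote its support size by $1+K$. Equation (4) becomes
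$$\mathbb E[t^K\mathbf 1_{\mathcal E}]\longrightarrow\frac{\det(D-TC)}{|\det H|},\qquad T=tI\oplus I.$$
At $t=1$ the limit is $\operatorname{sign}\det H$. Hence $\det H>0$ and $\mathbb P(\mathcal E)\to1$. Convergence of the generating functions on $[0,1]$ then gives convergence in law.

For a pure NE, a Schur complement gives $\det(I-TJ)=\det(I+tM)$. Comparing with (2) proves Theorem 2.

In general, write $D=D_1\oplus D_2$ and $\tilde B=\nabla^2_{\xi_1\xi_2}U_1$. For $\varepsilon>0$, the same Schur complement gives
$$\frac{\det(D+\varepsilon I-TC)}{\det(D+\varepsilon I-C)}=\frac{\det(I+tM_\varepsilon)}{\det(I+M_\varepsilon)},\qquad M_\varepsilon=(D_1+\varepsilon I)^{-1}\tilde B(D_2+\varepsilon I)^{-1}\tilde B^\top .$$
The eigenvalues of $M_\varepsilon$ are nonnegative. The right side is therefore a product of a fixed number of factors $1-\beta+\beta t$ with $\beta\in[0,1]$. Letting $\varepsilon\to0$ along a subsequence on which these parameters converge proves Corollary 1. ∎

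### A.5 Proof of Theorem 3

Change each agent's coordinates linearly so that $A_i=I$. This changes the mesh by at most a constant factor, and now $C=J$ and $H=I-J$.

**Step 1: Parametrizing the equilibria.** Let $\bar x$ be the vector of means of a mixed profile. Agent $i$'s payoff from a pure strategy $a$ is $-\frac12|a-y_i|^2$ plus a term independent of $a$, where
$$y=H\theta+J\bar x .$$
The profile is an NE exactly when each $\sigma_i$ is supported on $\mathcal N_i(y_i)$, the set of grid points nearest to $y_i$.

The set $\operatorname{conv}\mathcal N_i(y_i)$ is the subdifferential of the convex function $y_i\mapsto\max_{a\in\tilde{\mathcal X}_i}(a\cdot y_i-|a|^2/2)$. By the proximal decomposition (Moreau, 1965), every $z_i\in\mathbb R^{d_i}$ has a unique representation
$$z_i=\bar x_i+y_i,\qquad\bar x_i\in\operatorname{conv}\mathcal N_i(y_i),$$
and the map $P_i:z_i\mapsto\bar x_i$ is $1$-Lipschitz. Put $P=(P_i)_i$. The equilibrium mean vectors at $\theta$ then correspond bijectively to the solutions $z$ of
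$$\Theta(z):=H^{-1}\big(z-P(z)-JP(z)\big)=\theta .$$

**Step 2: The affine pieces.** Each $\mathbb R^{d_i}$ is partitioned into finitely many convex sets of the form
$$\operatorname{conv}N_i+\{y_i:\mathcal N_i(y_i)=N_i\}.$$
The two summands lie in orthogonal affine subspaces. In the interior of such a piece, $DP_i$ is therefore the orthogonal projection onto the direction space $V_i$ of the affine hull of $N_i$.

Write $k_i=\dim V_i$ and $V=\bigoplus_iV_i$. Define $g_T(z)=z-P(z)-TJP(z)$. Its derivative is the identity on $V^\perp$, so
$$\det Dg_T=\det(-C_V)\prod_it_i^{k_i},\qquad \det D\Theta=\frac{\det(-C_V)}{\det H}.\tag{15}$$

Call $z$ *generic* if each $z_i$ is interior to its piece and $P_i(z_i)$ lies in no affine hull of $k_i$ or fewer points of $N_i$. The nongeneric points form a null set. The map $\Theta$ sends this set, and every piece on which it is singular, to a null set. So for almost every $\theta$, the set $\Theta^{-1}(\theta)$ consists of finitely many generic points at which $\det D\Theta\ne0$.

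**Step 3: Removing the grid.** Let $\mathcal U=2\operatorname{int}\mathcal X$. For $z\in\mathcal U$, let $a$ be a grid point nearest to $z_i/2$. Then $P_i(a+z_i/2)=a$, and the Lipschitz property gives $P_i(z_i)=z_i/2+O(h)$. On $\mathcal U$ we thus have
$$\Theta(z)=z/2+O(h),\qquad g_T(z)=(I-TJ)z/2+O(h),\tag{16}$$
uniformly for $t_i\in[0,1]$. The Lipschitz constants of these maps are bounded independently of the grid.

Let $d=\sum_id_i$. For Lipschitz functions $\psi,g_1,\dots,g_d$ with $\psi$ compactly supported,
$$\int\psi\det(\nabla g_1,\nabla g_2,\dots,\nabla g_d)=-\int g_1\det(\nabla\psi,\nabla g_2,\dots,\nabla g_d).$$
This classical identity (see Ball, 1977) follows from Stokes' theorem for smooth functions and then by mollification.

Take $\psi(z)=f(z/2)$, which is compactly supported in $\mathcal U$. Replace the components of $g_T$ one at a time by those of $(I-TJ)z/2$. By the identity and (16), each replacement changes $\int\psi\det Dg_T$ by $O(h)$. Also $f(\Theta(z))=\psi(z)+O(h)$ on $\mathcal U$, and $\int\psi=2^d$. Consequently,
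$$\int_{\mathcal U}f(\Theta(z))\det Dg_T(z)\,dz=\det(I-TJ)+O(h).\tag{17}$$

**Step 4: Part (a).** A generic $z$ represents a pure NE exactly when every $k_i=0$. At $T=0$, equation (15) shows that $\det Dg_T$ is the indicator of this condition. On the corresponding pieces, $|\det D\Theta|=1/|\det H|$. By the area formula and (17), the expected number of pure NE with $z\in\mathcal U$ is $1/|\det H|+O(h)$.

These are exactly the $\eta$-close pure NE when $\eta$, and then $h$, are small enough. Indeed, $z\in\mathcal U$ implies $\bar x-\theta=O(h)$ by Step 3. Conversely, $\eta$-closeness gives $z/2-\theta=O(\eta)$. This implies $z\in\mathcal U$ because the support of $f$ is compact in the interior of $\mathcal X$.

**Step 5: Part (b).** In a zero-sum game the set of NE is nonempty and convex, and hence so is $\Theta^{-1}(\theta)$. By Step 2, for almost every $\theta$ this set is a single generic point $z$ with $\det C_V\ne0$. Since $C$ has zero diagonal blocks, this forces $k_1=k_2$.

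Agent $i$'s equilibrium strategies are exactly the distributions on $N_i$ with mean $P_i(z_i)$. By genericity each uses at least $k_i+1$ points. By Carathéodory's theorem one uses exactly that many. So $K=k_1=k_2$.

Here $C$ is skew-symmetric, so $\det(-C_V)\ge0$ and $\det H>0$. Take $T=tI\oplus I$. The area formula, (15) and (17) give
$$\mathbb E\big[t^K\mathbf 1\{z\in\mathcal U\}\big]=\frac{\det(I+tM)}{\det(I+M)}+O(h),\qquad t\in[0,1].$$
Setting $t=1$ shows that $\mathbb P(z\notin\mathcal U)=O(h)$, so we may remove the indicator. Both generating functions are polynomials of degree at most $d_1$. Their coefficients therefore differ by $O(h)$, which proves the total variation bound. ∎
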